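\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic,float}

\begin{document}

\title{Fully Adaptive Gradient Descent under the Polyak--\L{}ojasiewicz Condition: A Short Proof of the Early Stopping Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Early Stopping Theorem}
\institute{}
\maketitle

\begin{abstract}
Kuruzov, Stonyakin and Alkousa proposed a gradient method for Polyak--\L{}ojasiewicz functions that adapts to both the smoothness constant and the gradient noise level. Their main theorem bounds the final accuracy, the distance from the starting point and the number of function evaluations. We give a short, self-contained proof of these three bounds. It rests on one observation: until the stopping rule is met, the acceptance test is a descent inequality with no error term. The distance bound improves by a factor of the condition number and loses its logarithmic term. Two examples show that the printed theorem needs correction. One intermediate inequality in it is false, and an assumption on initialization, used tacitly in its derivation, cannot be omitted.
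\end{abstract}

\section{Introduction}

Gradient descent converges linearly on smooth functions that satisfy the Polyak--\L{}ojasiewicz (PL) condition, whether or not they are convex \cite{Polyak,KNS}. In applications the gradient is often known only approximately \cite{DGN}, and the smoothness constant $L$ must be found by backtracking \cite{Nesterov}. Gradient errors can carry the iterates arbitrarily far from the starting point, so a stopping rule is needed as well.

For a known noise level $\Delta$, such rules were analyzed in \cite{SKP}. Kuruzov, Stonyakin and Alkousa \cite{KSA} treated the case where neither $L$ nor $\Delta$ is known. Their argument unrolls a recursion for $f(x_k)-f^*$ that has variable coefficients and an additive noise term, and then inserts bounds for the two adaptive parameters. Their distance estimate is stated by analogy with \cite{SKP}, where each step is bounded through the unrolled recursion, and a geometric series and the noise terms are summed. Later work on related methods uses the same devices: a geometric series for the trajectory under relative errors \cite{PS}, and a perturbed recursion under composite errors \cite{VTG}. We know of no other proof of the theorem of \cite{KSA}.

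In this paper the stopping rule is used at the beginning of the argument, and the noise term never appears. The distance bound becomes one telescoping sum, which needs no convergence rate and no upper bound on the adaptive parameters. The accuracy bound follows from a plain contraction.

The tools are known. Telescoping $\sqrt{f-f^*}$ is \L{}ojasiewicz's argument \cite{Loj}, carried over to descent methods by Absil, Mahony and Andrews \cite{AMA}; see \cite{GBR} for PL functions. The alternative between a gradient that dominates the noise and an already small residual appears in \cite[Theorem 4.1]{Stonyakin}; see also the noisy line search analysis in \cite{BBN}. Our contribution is to show that these tools apply directly to the method of \cite{KSA} and give its constants.

Sect.~\ref{s:basic} fixes the setting. Sect.~\ref{s:method} recalls the method and the theorem, and specifies the corrections. Sect.~\ref{s:proof} contains the proof, and Sect.~\ref{s:ex} the counterexamples.

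\section{Problem Statement and Basic Inequalities}\label{s:basic}

We minimize a differentiable function $f:\mathbb{R}^n\to\mathbb{R}$ with minimum value $f^*$. The norm is Euclidean.

\begin{definition}
Let $L,\mu>0$. The function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. It satisfies the PL condition if $2\mu(f(x)-f^*)\le\|\nabla f(x)\|^2$ for all $x$.
\end{definition}

We assume both properties. The method has access to exact values of $f$ and to vectors $\widetilde\nabla f(x)$ with $\|\widetilde\nabla f(x)-\nabla f(x)\|\le\Delta$, where $\Delta>0$. The usual quadratic upper bound and the PL condition give, for all $x,y$,
\begin{gather}
f(y)\le f(x)+\langle\widetilde\nabla f(x),y-x\rangle+\Delta\|y-x\|+\frac L2\|y-x\|^2,\label{smooth}\\
\sqrt{2\mu(f(x)-f^*)}\le\|\widetilde\nabla f(x)\|+\Delta.\label{PL}
\end{gather}
Also $\mu\le L$ unless $f$ is constant, because $f^*\le f(x-\frac1L\nabla f(x))\le f(x)-\frac1{2L}\|\nabla f(x)\|^2$. For the iterates $x_k$ we write
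\[
g_k=\widetilde\nabla f(x_k),\qquad G_k=\|g_k\|,\qquad r_k=f(x_k)-f^*.
\]

\section{Gradient Descent with Two Adaptive Parameters}\label{s:method}

Call a pair $(M,D)$ \emph{accepted} at $x_k$ if the trial point $y=x_k-\frac{1}{2M}g_k$ satisfies
\begin{equation}\label{test}
f(y)\le f(x_k)+\langle g_k,y-x_k\rangle+D\|y-x_k\|+\frac M2\|y-x_k\|^2.
\end{equation}
With this term, Algorithm 2 of \cite{KSA} and its stopping rule read as follows.

\begin{algorithm}[H]
\caption{Iteration $k=0,1,\dots$ of the method of \cite{KSA}.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $L_{\min}>0$, $\Delta_{-1}:=\Delta_{\min}>0$.
\STATE Set $(M,D)$ to a starting pair $(M_k,D_k)$ with $M_k\ge L_{\min}$, $D_k>0$.
\STATE While $(M,D)$ is not accepted, double both $M$ and $D$.
\STATE Take the least $\Delta_k\ge\Delta_{k-1}$ for which $(M,\Delta_k)$ is accepted.
\STATE While $M/2\ge L_{\min}$ and $(M/2,\Delta_k)$ is accepted, halve $M$. Then set $L_k:=M$.
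\STATE If $G_k\le2\Delta_k$, stop and return $x_k$. Otherwise set $x_{k+1}:=x_k-\frac1{2L_k}g_k$.
\end{algorithmic}
\end{algorithm}

The halving loop printed in \cite{KSA} does not terminate if $L_{\min}$ is accepted. In Step 4 it terminates and keeps the last accepted value, as the analysis there requires (see also Remark~\ref{rem:clip}). The value of $f$ at a trial point is computed once and stored. Note that $\Delta_k=\max_{j\le k}\Delta_j\ge\Delta_{\min}$.

Put
\begin{gather*}
L_{\max}=L\max\Big\{\frac{\Delta}{\Delta_{\min}},1\Big\},\qquad
\Delta_{\max}=2\Delta\max\Big\{\frac{L}{L_{\min}},1\Big\},\\
N_*=\Big\lceil\frac{8L_{\max}}{\mu}\ln\frac{\mu r_0}{4\Delta_{\max}^2}\Big\rceil .
\end{gather*}
We assume $N_*\ge1$; otherwise $r_0\le4\Delta_{\max}^2/\mu$ and no step is needed. The method runs for at most $N_*$ iterations. Its output is $x_N$, where $N<N_*$ if it stops in Step 5, and $N=N_*$ otherwise.

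Theorem 2 of \cite{KSA} makes the following assertions, with $\gamma=4L_{\max}/\mu$.
\begin{itemize}
\item[(A)] $r_N\le5\Delta_{\max}^2/\mu$ and $\max_j\Delta_j\le\Delta_{\max}$.
\item[(B)] $\displaystyle\|x_N-x_0\|\le\frac{8\Delta_{\max}}{\mu}\sqrt{\frac{\gamma^2}{2}+\frac{2\gamma L_{\max}}{\mu}}\,\ln\frac{\mu r_0}{4\Delta_{\max}^2}+\frac{16\sqrt{\gamma L_{\max}r_0}}{\mu}$.
\item[(C)] The number of evaluations of $f$ at trial points is at most
\[
N_*\log_2\Big(\frac{4L}{L_{\min}}\max\Big\{\frac L{L_{\min}},\frac\Delta{\Delta_{\min}}\Big\}\Big).
\]
\end{itemize}

Two corrections are needed. First, (A) is printed as the chain $r_N\le5\max_j\Delta_j^2/\mu\le5\Delta_{\max}^2/\mu$. The first inequality of this chain is false (Sect.~\ref{ex1}).

Second, the derivation of $L_{\max}$ and $\Delta_{\max}$ in \cite{KSA} treats every search as starting at or below the true constants:
\begin{equation}\label{H}
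L_{\min}\le M_k\le L,\qquad \Delta_{\min}\le D_k\le\Delta\qquad\text{for all }k.\tag{H}
\end{equation}
The listing there does not enforce this. It takes $M_k=\max\{L_{k-1}/2,L_{\min}\}$ and leaves $D_k$ unspecified for $k\ge1$. With the natural choice $D_k=\Delta_{k-1}$, assertion (A) is false (Sect.~\ref{ex2}). Condition \eqref{H} holds, for example, if every search starts from one fixed pair of lower estimates of $L$ and $\Delta$. We allow arbitrary starting pairs and use \eqref{H} only in the last part of the proof.

\section{Analysis of the Method by a Single Descent Inequality}\label{s:proof}

Assume $L_{\min}\le L$, which is part of \eqref{H}. Substituting the trial point into \eqref{test} shows that $(M,D)$ is accepted if and only if
\begin{equation}\label{equiv}
f(x_k)-f(y)\ge\Big(\frac34G_k-D\Big)\frac{G_k}{2M}.
\end{equation}
Comparing \eqref{test} with \eqref{smooth} shows that $(M,D)$ is accepted whenever
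\begin{equation}\label{suff}
\Delta-D\le\Big(1-\frac LM\Big)\frac{G_k}{4}.
\end{equation}
In particular, every pair with $M\ge L$ and $D\ge\Delta$ is accepted, so Step 2 terminates.

For $k<N$ the pair $(L_k,\Delta_k)$ is accepted, and $\Delta_k<G_k/2$ because the method has not stopped. Hence \eqref{equiv} gives
\begin{equation}\label{descent}
r_k-r_{k+1}\ \ge\ \frac{G_k^2}{8L_k}\ =\ \frac{G_k}{4}\,\|x_{k+1}-x_k\|\ >\ 0 .
\end{equation}

\paragraph{Distance.}
For $k<N$ we have $G_k>2\Delta_{\min}$. So \eqref{PL} gives $\sqrt{2\mu r_k}\le\beta G_k$ with $\beta=1+\frac{\Delta}{2\Delta_{\min}}$. By \eqref{descent},
\[
\|x_{k+1}-x_k\|\le\frac{4\beta\,(r_k-r_{k+1})}{\sqrt{2\mu r_k}}\le\frac{8\beta}{\sqrt{2\mu}}\big(\sqrt{r_k}-\sqrt{r_{k+1}}\big).
\]
Summing over $k$, we obtain
\begin{equation}\label{length}
\|x_N-x_0\|\le\sum_{k<N}\|x_{k+1}-x_k\|\le\Big(4+\frac{2\Delta}{\Delta_{\min}}\Big)\sqrt{\frac{2r_0}{\mu}} .
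\end{equation}

\paragraph{Accuracy.}
We show that
\begin{equation}\label{acc}
r_N\le\frac{(2\Delta_N+\Delta)^2}{2\mu}\quad\text{if }N<N_*,\qquad
r_N\le\frac{4\Delta_{\max}^2}{\mu}\quad\text{if }N=N_*.
\end{equation}
The first case is \eqref{PL} with $G_N\le2\Delta_N$. In the second case suppose that $r_N>4\Delta_{\max}^2/\mu$, and let $k<N$. Then $r_k>r_N>16\Delta^2/\mu$, so \eqref{PL} gives $G_k\ge4\Delta$. Using \eqref{PL} again, $2\mu r_k\le(\frac54G_k)^2$, and hence $G_k^2\ge\mu r_k$.

For every $M\ge L_{\max}$ the right side of \eqref{suff} is at least $\Delta-L\Delta/M\ge\Delta-\Delta_{\min}$, so $(M,\Delta_k)$ is accepted. Therefore Step 4 ends with $L_k<2L_{\max}$.

If $L_k\le L$, then \eqref{descent} gives $r_k-r_{k+1}\ge G_k^2/(8L)$. If $L_k>L$, then $(L_k,\Delta)$ is accepted, and \eqref{equiv} with $\Delta\le G_k/4$ gives $r_k-r_{k+1}\ge G_k^2/(4L_k)$. In both cases
\[
r_k-r_{k+1}\ge\frac{G_k^2}{8L_{\max}}\ge\frac{\mu}{8L_{\max}}\,r_k .
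\]
Thus $r_N\le r_0\,e^{-\mu N_*/(8L_{\max})}\le4\Delta_{\max}^2/\mu$, a contradiction.

\paragraph{Parameters and cost.}
Now assume \eqref{H}. Step 2 ends at the latest when $M\ge L$ and $D\ge\Delta$, so it multiplies the starting pair by at most $2\max\{L/M_k,\Delta/D_k\}$. At its end,
\[
M\le2\max\Big\{L,\frac{M_k\Delta}{D_k}\Big\}\le2L_{\max},\qquad
D\le2\max\Big\{\frac{D_kL}{M_k},\Delta\Big\}\le\Delta_{\max}.
\]
Since $\Delta_k\le\max\{\Delta_{k-1},D\}$ and $\Delta_{-1}\le\Delta$, induction gives $\Delta_k\le\Delta_{\max}$. The first bound in \eqref{acc} is then at most $\frac{25}{8}\Delta_{\max}^2/\mu$, because $\Delta\le\Delta_{\max}/2$. Finally, the values of $M$ tried in iteration $k$ have the form $2^iM_k$ with $i\in\mathbb Z$ and lie in $[L_{\min},2L_{\max}]$. There are at most $\log_2(4L_{\max}/L_{\min})$ such values.

We have proved the following result.

\begin{theorem}\label{main}
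Let $f$ be $L$-smooth and satisfy the PL condition, and let the gradient error be at most $\Delta$. Let $L_{\min}\le L$ and $N_*\ge1$. Then, for arbitrary starting pairs, the output $x_N$ of Algorithm~\ref{alg} satisfies \eqref{length} and \eqref{acc}. If \eqref{H} holds, then moreover
\[
f(x_N)-f^*\le\frac{4\Delta_{\max}^2}{\mu},\qquad \max_j\Delta_j\le\Delta_{\max},
\]
and $f$ is evaluated at no more than $N_*\log_2(4L_{\max}/L_{\min})$ trial points.
\end{theorem}

Theorem~\ref{main} implies (A), (B) and (C). For (A) this is immediate. For (C), note that $L_{\max}\le L\max\{L/L_{\min},\Delta/\Delta_{\min}\}$. In (B) the first term is positive, and the second alone exceeds our bound, since $\mu\le L$:
\[
\Big(4+\frac{2\Delta}{\Delta_{\min}}\Big)\sqrt{\frac{2r_0}{\mu}}
\le\frac{9L_{\max}}{L}\sqrt{\frac{r_0}{\mu}}
\le\frac{32L_{\max}}{\mu}\sqrt{\frac{r_0}{\mu}}
=\frac{16\sqrt{\gamma L_{\max}r_0}}{\mu}.
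\]

\begin{remark}
The requirement $L_{\min}\ge\mu/4$ of \cite{KSA} was not used. The proof of \eqref{length} does not involve $N_*$ either. That bound therefore also holds when $\mu$ and $f^*$ are unknown and the method runs with its stopping rule alone.
\end{remark}

\begin{remark}\label{rem:clip}
The printed halving loop can also be made to terminate by trying $L_{\min}$ once when $M/2<L_{\min}<M$. The proof is unchanged, except that an iteration may cost one more evaluation. The two versions coincide if $M_k/L_{\min}$ is a power of two.
\end{remark}

\begin{remark}
Consider the rule $M_{k+1}=\max\{L_k/2,L_{\min}\}$ with $M_0\le L$ and arbitrary $D_k\ge\Delta_{\min}$, which may violate \eqref{H}. Theorem~\ref{main} still gives (B) and \eqref{acc}. To count evaluations, put $c=\max\{L/L_{\min},\Delta/\Delta_{\min}\}$. Iteration $k$ tries values between $\min\{M_k,M_{k+1}\}$ and $2cM_k$, and $M_{k+1}\le cM_k$. So it costs at most $\log_2(4c^2M_k/M_{k+1})$ evaluations, and also at most $\log_2(4cM_k/L_{\min})$. Use the second bound for the last iteration and the first for the others. The sum telescopes to at most $N_*\log_2(4c^2)$. This is (C) if $L/L_{\min}\ge\Delta/\Delta_{\min}$. Otherwise, for this rule, we obtain (C) only up to a factor of two.
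\end{remark}

\section{Counterexamples}\label{s:ex}

This section justifies the two corrections made in Sect.~\ref{s:method}. All the examples satisfy the input requirements of \cite{KSA}.

\subsection{The residual is not bounded by the estimated noise level}\label{ex1}

Let $f(x)=x^2/2$ on $\mathbb R$ and $L=\mu=L_{\min}=\Delta=1$, so that $\Delta_{\max}=2$. Start every search from $(1,\Delta_{\min})$. In both runs below this pair is always accepted. Thus \eqref{H} holds, and carrying the parameters over between iterations would give the same runs.

Take $\Delta_{\min}=\varepsilon\le1/4$ and $x_0=8$. Let $\widetilde\nabla f(x)=x$ for $|x|>1$ and $\widetilde\nabla f(x)=0$ otherwise. Then $N_*=\lceil8\varepsilon^{-1}\ln2\rceil>3$, the iterates are $8,4,2,1$, and the method stops at $x_3=1$. Here $r_3=1/2$, whereas $5\max_j\Delta_j^2/\mu=5\varepsilon^2$ is smaller and tends to zero with $\varepsilon$.

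The inequality $r_N\le5\max_j\Delta_j^2/\mu$ does hold if the method stops in Step 5 and the actual gradient error at $x_N$ is at most $\Delta_N$, since then $2\mu r_N\le(3\Delta_N)^2$. An assumption of this kind is made in \cite{PS}. It does not help when $N=N_*$. Indeed, take $\Delta_{\min}=1$, $x_0=6$ and $\widetilde\nabla f(x)=x-1$. Then all $\Delta_j$ equal $\Delta=1$, $N_*=\lceil8\ln\frac98\rceil=1$, $x_1=7/2$ and $r_1=49/8>5$.

\subsection{The noise estimate cannot be carried over}\label{ex2}

Let $f(u,w)=\frac12u^2+2w^2$, so that $\mu=1$ and $L=4$. Let the gradient be exact, and take $\Delta=\Delta_{\min}=1$ and $L_{\min}=1/2$. Then $5\Delta_{\max}^2/\mu=1280$. Start from $x_0=(10^5,100)$ and $(M_0,D_0)=(1/2,1)$, and for $k\ge1$ put
\[
M_k=\max\{L_{k-1}/2,L_{\min}\},\qquad D_k=\Delta_{k-1}.
\]
Write $q_k=120000/G_k$ and $q_{-1}=1$. If $|w|=100$ at $x_k$, direct calculation gives
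\[
f(x_k)-f(y)=\frac{G_k^2}{2M}-\frac{G_k^2+4q_kG_k}{8M^2}.
\]
By \eqref{equiv}, the pair $(1,D)$ is then accepted exactly when $D\ge q_k$, and $(1/2,D)$ exactly when $D\ge2q_k+G_k/4$.

A step with $M=1$ maps $(u,w)$ to $(u/2,-w)$, and so divides the gradient norm by a factor between $1$ and $2$. Along such steps $q_{k-1}\le q_k\le2q_{k-1}$. This also holds for $k=0$, because $60000\le G_0\le120000$.

By induction, every iteration proceeds in the same way. The starting pair $(1/2,q_{k-1})$ is rejected, and $(1,2q_{k-1})$ is accepted. Step 3 gives $\Delta_k=q_k$. The pair $(1/2,q_k)$ is rejected, so $L_k=1$. Hence $|w|=100$ at all iterates, and
\[
r_k\ge20000>1280\qquad\text{for every }k.
\]
So (A) fails, whichever way the run ends.

\section*{Conclusion}

Before the stopping rule is met, the fully adaptive method of \cite{KSA} satisfies the error-free descent inequality \eqref{descent}. This gives the distance bound by telescoping and the accuracy after $N_*$ steps by contraction, for any initialization of the searches. The bounds on the noise estimate and on the cost follow from the range of the doubling loop under \eqref{H}. In an implementation, each search should restart from a lower estimate of the noise level, since carrying the estimate over can destroy the accuracy guarantee even with exact gradients.

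\end{document}
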